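# Temporal Logic Control with Discount Factors Above One: Certified Returns and Near-Minimal Memory

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cai, Xiao, Li, Li and Kan showed that maximizing a discounted return, with discount factors close to one, maximizes the probability of a linear temporal logic (LTL) task in an unknown Markov decision process (MDP). Their construction adds up to $2^f$ memory states for $f$ accepting sets. We strengthen this theorem by letting the discount factor exceed one while an obligation is pending. The new return is a lower bound on the satisfaction probability of every finite-memory policy. Below an explicit threshold on its single parameter, all of its maximizers are exactly optimal. It also handles Streett acceptance with $k$ pairs, using $k+2$ memory states where $k$ are necessary. Factors above one are essential: a label-based discounted or average reward with the same optimality guarantee needs $\binom{k}{\lfloor k/2\rfloor}$ states. For every Boolean combination of recurring propositions, we determine the memory needed for a certified return, up to a factor linear in the number of propositions. Q-learning converges for the new return without modification.

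## I. INTRODUCTION

Reinforcement learning (RL) optimizes a numerical return, whereas an LTL task is a property of infinite paths. The usual link between them is an automaton that reads the labels and issues rewards. The main theorem of Cai et al. [1, Theorem 3] is of this kind. It equips a limit-deterministic generalized Büchi automaton (LDGBA) with a record of the unvisited accepting sets, and concludes that a policy of maximum return has maximum satisfaction probability as two discount factors tend to one. The theorem gives no rate, does not cover nearly optimal policies, and uses memory exponential in the acceptance condition. This paper addresses these three points together.

**Related works:** The reward of [1] comes from [2], and a closely related scheme appeared in [3]. Later schemes cover all good-for-MDPs Büchi automata [4], parity automata [5], and eventual discounting [6]. No single discounted reward is correct for all MDPs [7]. Le et al. [8] give a parameter-free average reward that bounds the satisfaction probability of every policy from below. Their reward machine stores the set of transitions seen so far, so its size is exponential in the MDP. Value functions of satisfying policies are related to supermartingale certificates in [9].

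For generalized Büchi acceptance, the classical cyclic counter already reduces $2^f$ to $f$. Streett acceptance, which expresses strong fairness, is harder, since its translation to Büchi acceptance is exponential [10]. The closest earlier result is that of Hahn et al. [11], who use $k+2$ copies of a Streett automaton. Their learner must solve a two-player game, and the controller is recovered afterwards with a latest appearance record that can be exponentially large. The same authors rule out memoryless rewards for Rabin acceptance [12].

We borrow the memory structure of [11]: a waiting copy, an idle copy, and one copy per challenged pair. Choosing the watched Streett pair at random goes back to Baier and Größer [13]. Factors above one occur in [14], [15] and, as offspring numbers, in Q-learning for branching MDPs [16]. The new step is to use such factors in place of the opponent of [11].

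**Contributions:** Theorem 1 gives the conclusion of [1] for disjunctions of Streett conditions, with linear memory, an explicit threshold, and a guarantee for every finite-memory policy. It concerns the policies themselves, executed as they are, with no extraction step. Theorems 2 and 3 treat Q-learning and value iteration. Theorem 4 shows that the memory is within two states of optimal, and that conventional rewards need exponentially more. Theorem 5 gives nearly matching bounds for all Boolean combinations of recurring propositions.

## II. PRELIMINARIES

### A. Probabilistic Labeled MDP

A probabilistic labeled MDP (PL-MDP) $\mathcal M$ has finitely many states and actions, and a finite set $\Pi$ of propositions. Action $a$ in state $s$ leads to $s'$ with probability $p_S(s,a,s')$. A label $l'\subseteq\Pi$ is then drawn with probability $p_L(s',l')$. The robot observes states and labels but knows neither $p_S$ nor $p_L$. Policies may be randomized and history-dependent. A finite-memory policy may also randomize its memory updates.

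We write rewards as negative costs. Consider a finite MDP whose step $t$ has a cost $c_t>0$ and a factor $\gamma_t>0$, both determined by the transition taken. The factor may exceed one. Put
$$\Gamma_t=\prod_{s<t}\gamma_s,\qquad J^\pi(y)=\mathbb E^\pi_y\sum_{t\ge0}\Gamma_tc_t\in(0,\infty],\qquad J^*=\inf_\pi J^\pi .$$
For a function $w$ with values in $[0,\infty]$, let $T_aw(y)=\mathbb E[c+\gamma\,w(y')\mid y,a]$ and $Tw=\min_aT_aw$. An action attaining the minimum is *greedy for* $w$. The next lemma is standard (cf. [15]).

**Lemma 1.**

1. The iterates $J_n=T^n0$ increase to $J^*$, and $TJ^*=J^*$.
2. If $Tw\le w$, then $J^*\le w$.
3. A policy using only actions greedy for $J^*$ is optimal. Conversely, if $J^*(y_0)<\infty$, then a policy optimal from $y_0$ almost surely uses only such actions and visits only states with $J^*<\infty$.

*Proof.* Since $J_n$ is the optimal $n$-step cost, it increases to some $J_\infty\le J^*$. There are finitely many actions and successors, so $TJ_\infty=J_\infty$. A policy that uses only actions with $T_aw\le w$ has $n$-step cost at most $w$, by induction on $n$. This gives 2). Taking $w=J_\infty$ gives 1) and the first half of 3).

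If $J^\pi(y_0)<\infty$, then for every $n$,
$$J^\pi(y_0)\ge\mathbb E\Big[\sum_{t<n}\Gamma_tc_t+\Gamma_nJ^*(y_n)\Big]=J^*(y_0)+\sum_{t<n}\mathbb E\big[\Gamma_t(T_{a_t}J^*-J^*)(y_t)\big].$$
The terms of the last sum are nonnegative and $\Gamma_t>0$, so the converse follows. ∎

### B. LTL and Streett Acceptance

An LTL formula $\phi$ is translated to an automaton, which is composed with $\mathcal M$ in the usual way [1], [17]. Nondeterministic choices become actions. The result is a finite product MDP $\mathcal P$ with state set $X$, initial state $x_0$ and transition probabilities $p(x,a,x')$.

Acceptance is given by $k$ *pairs* $(R_i,G_i)$ of sets of transitions $(x,a,x')$. A transition in $R_i$ *requests* $i$, and one in $G_i$ *grants* $i$. The indices are partitioned into *clauses* $C_1,\dots,C_d$. A path satisfies a clause if every index of the clause that is requested infinitely often is granted infinitely often. It is *accepted* if it satisfies some clause.

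Streett acceptance is the case $d=1$. An LDGBA with $f$ accepting sets has $d=1$, $k=f$, and every $R_i$ equal to the set of all transitions.

## III. PROBLEM STATEMENTS

Let $\Pr^\pi(\phi)$ be the probability that the labels satisfy $\phi$ under $\pi$, and let $\Pr_{\max}(\phi)$ be its maximum over the policies of $\mathcal M$.

**Assumption 1.** The labels of every accepted path of $\mathcal P$ satisfy $\phi$, and the maximum probability of acceptance is $\Pr_{\max}(\phi)$.

This is a requirement on the automaton. It holds for deterministic automata and for the LDGBAs of [18], which are those used in [1]. Every LTL formula is therefore covered.

**Problem 1.** Add as little memory as possible to $\mathcal P$, and define a return whose maximizers satisfy $\phi$ with probability $\Pr_{\max}(\phi)$. A nearly maximal return should imply a nearly maximal probability.

**Example 1.** A robot attends $k$ stations. Each station that keeps calling must keep being served:
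$$\psi_k=\bigwedge_{i=1}^k(\Box\Diamond r_i\rightarrow\Box\Diamond g_i).$$
Here $\mathcal P$ can be $\mathcal M$ itself, with the label included in the state. A transition requests or grants $i$ when its new label contains $r_i$ or $g_i$, respectively. The usual LDGBA instead guesses which stations are served infinitely often, at a cost of $2^k$ states. Theorem 4 shows that no conventional label-based reward avoids an exponential cost.

## IV. AUTOMATON ANALYSIS

### A. Embedded Product MDP

The added memory holds at most one pending request. Extend each clause by an *idle* index $0_j$, which every transition both requests and grants. Put $C_j^+=C_j\cup\{0_j\}$ and
$$Z=\{\bot\}\cup C_1^+\cup\dots\cup C_d^+,\qquad |Z|=k+d+1 .$$

**Definition 1.** For $\varepsilon\in(0,1)$, the *embedded product* $\mathcal P_\varepsilon$ has state set $X\times Z$ and initial state $y_0=(x_0,\bot)$.

- At $(x,i)$ with $i\in C_j^+$, action $a$ produces a transition $e=(x,a,x')$ of $\mathcal P$. An independent coin shows heads with probability $\varepsilon$. On heads, the new memory is uniform among the indices of $C_j^+$ that $e$ requests. On tails, it is $0_j$ if $e\in G_i$, and $i$ otherwise.
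- At $(x,\bot)$, the robot may *wait* with action $a$, which leads to $(x',\bot)$ with probability $p(x,a,x')$. It may instead *commit* to a clause $j$ with action $a$. This acts in every respect as $a$ does at $(x,0_j)$.

Every policy of $\mathcal P_\varepsilon$ is a policy of $\mathcal P$, and of $\mathcal M$, in which the robot tosses the coin itself.

### B. Properties of the Product MDP

An *end component* of $\mathcal P$ is a nonempty set of state–action pairs that is closed under successors and strongly connected. It is *accepting* for clause $j$ if its transitions grant every index of $C_j$ that they request. Let $W$ be the set of states in accepting end components, and let $V(x)$ be the maximum probability of acceptance from $x$.

It is standard that $V(x)$ is the maximum probability of reaching $W$, and that one stationary policy attains this maximum from all states [17, Ch. 10]. That policy reaches $W\cup\{V=0\}$ almost surely, because $V=0$ on any of its recurrent classes that misses $W$. Hence there is a finite $\tau\ge1$ with the following two properties.

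- **(T1)** From each $x$, some policy reaches $W$ with probability $V(x)$ and reaches $W\cup\{V=0\}$ in expected time at most $\tau$.
- **(T2)** Each state of $W$ lies in an end component, accepting for some clause $j$, with this property: every index of $C_j$ that the component grants can be granted from each of its states, using its actions, within $\tau$ steps in expectation.

Let $\Delta$ be the least positive number among $1$, the values $V(x)$, and the losses $V(x)-\sum_{x'}p(x,a,x')V(x')$. Both $\tau$ and $\Delta$ refer to $\mathcal P$, without the added memory.

## V. LEARNING-BASED CONTROL SYNTHESIS

### A. Reward Design

Every step of $\mathcal P_\varepsilon$ costs $\varepsilon$. The task enters only through the factor
$$\gamma=\begin{cases}1-\varepsilon,&\text{if the robot waits},\\ 1/2,&\text{if the memory is }i\text{ and }e\in G_i,\\ (1+\varepsilon)/(1-\varepsilon),&\text{if the memory is }i\text{ and }e\notin G_i.\end{cases}\tag{1}$$
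The *return* of a policy is $U^\pi=1-J^\pi(y_0)$, and $U^*=1-J^*(y_0)$. Waiting forever costs exactly $1$, so $J^*(x,\bot)\le1$ for all $x$.

The coin may erase a pending request. The last line of (1) more than compensates for this, so a request that is never granted has infinite expected cost. The first lemma makes this precise. Let $\mathcal F_t$ be the history before the action at time $t$, including any internal memory of the policy.

**Lemma 2.** Fix a policy and $0\le\delta\le\varepsilon^2$. Let $(w_t)$ be an adapted process with values in a bounded interval $[0,\Lambda]$ such that
$$\varepsilon+\mathbb E[\gamma_tw_{t+1}\mid\mathcal F_t]\le(1+\delta)w_t\quad\text{for all }t.\tag{2}$$
Then almost every path that commits is accepted, and
$$\Pr(\text{never commit})\le(1+\delta/\varepsilon)\,\mathbb Ew_0 .$$

*Proof.* By (2), $w_t\ge\varepsilon/2$. Suppose that the memory at time $t$ is $i\in C_j$. Let $E_L$ be the event that the next $L$ coins show tails and none of the next $L$ transitions grants $i$. On $E_L$ the memory stays $i$, and all $L$ factors equal $(1+\varepsilon)/(1-\varepsilon)$. Applying (2) $L$ times gives
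$$\frac\varepsilon2\Big(\frac{1+\varepsilon}{1-\varepsilon}\Big)^L\Pr(E_L\mid\mathcal F_t)\le(1+\delta)^L\Lambda .$$
Since $\delta<\varepsilon$, we can fix $L$, independently of $t$, so that $\Pr(E_L\mid\mathcal F_t)\le\frac12(1-\varepsilon)^L$. The probability of $L$ tails is $(1-\varepsilon)^L$. So $i$ is granted within $L$ steps with conditional probability at least $\frac12(1-\varepsilon)^L$. By Lévy's zero–one law, $i$ is granted infinitely often on almost every path whose memory equals $i$ infinitely often.

After a commitment to $j$, each request of $i\in C_j$ sets the memory to $i$ with conditional probability at least $\varepsilon/(k+1)$. Thus, almost surely, infinitely many requests of $i$ make the memory equal to $i$ infinitely often. This proves the first claim.

For the second, let $\rho=\Pr(\text{never commit})$ and $b_t=\mathbb E[w_t;\text{ the memory at time }t\text{ is }\bot]$. From (2),
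$$(1+\delta)b_t\ge\varepsilon\rho+(1-\varepsilon)b_{t+1}.$$
Taking infima over $t$ yields $(\varepsilon+\delta)\inf_tb_t\ge\varepsilon\rho$. Finally, $\inf_tb_t\le b_0=\mathbb Ew_0$. ∎

The next lemma shows that a robot which serves its requests pays little.

**Lemma 3.** If $9\varepsilon\tau\le1$, then $J^*(x,\bot)\le1-V(x)+5\varepsilon\tau$ for all $x$.

*Proof.* Take an end component and a clause $j$ as in (T2). Let $I$ be the set of indices of $C_j^+$ that the component grants. It contains every index of $C_j^+$ that the component requests. For $i\in I$ and $x$ in the component, let $h_i(x)\le\tau$ be the least expected number of steps needed to grant $i$ inside the component. Some action $a$ of the component satisfies
$$h_i(x)=1+\sum_{x':\,(x,a,x')\notin G_i}p(x,a,x')\,h_i(x').$$
Put $w(x,i)=2\varepsilon(h_i(x)+\tau)$ for these $x$ and $i$, and $w=\infty$ elsewhere. The finite values of $w$ are at most $M=4\varepsilon\tau$, and action $a$ leads only to states where $w$ is finite.

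Condition on the transition $e=(x,a,x')$. If $e\in G_i$, the mean of $\gamma w$ at the next state is at most $M/2=2\varepsilon\tau$. Otherwise it is at most
$$\frac{1+\varepsilon}{1-\varepsilon}\big[(1-\varepsilon)w(x',i)+\varepsilon M\big]\le w(x',i)+\frac{2\varepsilon M}{1-\varepsilon}\le w(x',i)+\varepsilon,\tag{3}$$
because $2M=8\varepsilon\tau\le1-\varepsilon$. Therefore
$$T_aw(x,i)\le\varepsilon+2\varepsilon(h_i(x)-1)+2\varepsilon\tau+\varepsilon=w(x,i).$$
By Lemma 1, $J^*(x,0_j)\le4\varepsilon\tau$ on the component.

From an arbitrary $(x,\bot)$, wait while following the policy of (T1). On reaching $W$, commit to the clause given by (T2) and continue optimally. Paths that miss $W$ cost $1$. Reaching $W$ at time $\theta$ gives conditional expected cost at most $\varepsilon\theta+4\varepsilon\tau$. Since $\mathbb E[\theta;\theta<\infty]\le\tau$, the bound follows. ∎

**Lemma 4.** Let $\varepsilon\le\Delta/(9\tau)$ and $0\le w\le J^*$. Suppose that $\pi$, started at $y_0$, almost surely uses only state–action pairs with
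$$T_aw(y)\le(1+\varepsilon^2)w(y)<\infty.\tag{4}$$
Then $\Pr^\pi(\phi)=\Pr_{\max}(\phi)$.

*Proof.* Consider a history of positive probability ending in $(x,\bot)$. Apply Lemma 2 to the continuation, with $w_t=w(y_t)$ and $\delta=\varepsilon^2$. Together with Lemma 3 and $w(x,\bot)\le1$, it gives
$$V(x)-6\varepsilon\tau\le1-w(x,\bot)-\varepsilon\le\Pr(\text{commit}\mid\text{history})\le V(x).\tag{5}$$

Suppose that $\pi$ waits here with action $a$ with positive probability. Then (5) also holds at each successor $(x',\bot)$. By (4),
$$1-w(x,\bot)\le\varepsilon^2+(1-\varepsilon)\sum_{x'}p(x,a,x')\big(1-w(x',\bot)\big)\le\varepsilon+\sum_{x'}p(x,a,x')V(x').$$
By the first inequality of (5), the loss of $a$ is at most $6\varepsilon\tau<\Delta$. Hence it is zero. If $\theta$ is the time of commitment, $V(x_{t\wedge\theta})$ is therefore a bounded martingale.

On $\{\theta=\infty\}$, the conditional probability of committing tends to zero almost surely, by Lévy's law. By (5), this probability is at least $\Delta/3$ whenever $V(x_t)>0$. So $V(x_t)$ is eventually zero on this event, and
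$$V(x_0)=\mathbb E\lim_tV(x_{t\wedge\theta})\le\Pr(\theta<\infty).$$
Lemma 2 and Assumption 1 complete the proof. ∎

We can now state the main result.

**Theorem 1.** *Under Assumption 1, the embedded product $\mathcal P_\varepsilon$ has $(k+d+1)|X|$ states and a deterministic stationary policy of maximum return. For every $\varepsilon\in(0,1)$:*

1. *$U^\pi\le\Pr^\pi(\phi)$ for every finite-memory policy and for every policy of maximum return.*
2. *$U^*\ge\Pr_{\max}(\phi)-9\varepsilon\tau$. Hence a finite-memory policy with $U^\pi\ge U^*-\eta$ satisfies $\Pr^\pi(\phi)\ge\Pr_{\max}(\phi)-\eta-9\varepsilon\tau$.*
3. *If $\varepsilon\le\Delta/(9\tau)$, every policy of maximum return satisfies $\Pr^\pi(\phi)=\Pr_{\max}(\phi)$.*

*Proof.* The stationary policy exists by Lemma 1.

For 1), we may assume $J^\pi(y_0)<\infty$. For a finite-memory policy, let $w_t$ be its cost-to-go. This is a function of the state and the policy's memory. It is finite on reachable configurations because $\Gamma_t>0$, so it is bounded. For a policy of maximum return, let $w_t=J^*(y_t)$ and use Lemma 1. In both cases (2) holds with $\delta=0$. Lemma 2 gives $\Pr^\pi(\phi)\ge\Pr(\text{commit})\ge1-J^\pi(y_0)$.

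Part 2) follows from Lemma 3 if $9\varepsilon\tau\le1$, and from $U^*\ge0$ otherwise. Part 3) follows from Lemmas 1 and 4 with $w=J^*$. ∎

With all factors below one, 1) is incompatible with a positive optimal return, already for $\Box\Diamond g$ in an MDP where the robot chooses its labels. A policy can behave optimally for a long time and then abandon $g$, at almost no loss of return.

**Remark 1.** For an LDGBA the coin can be dropped, so that the controller is deterministic as in [1]. Take $Z=\{\bot,1,\dots,f\}$ and commit to index $1$. A grant of the current index has factor $1/2$ and advances the index cyclically. Any other step after commitment has factor $1+\varepsilon$.

In Lemma 2, the same computation bounds by $1/2$ the probability that the index stays fixed for $L$ steps, so it advances forever. In Lemma 3, replace (3) by $(1+\varepsilon)w(x',i)\le w(x',i)+\varepsilon$. Nothing else changes, and Theorem 1 holds with $(f+1)|X|$ states.

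### B. Model-Free Reinforcement Learning

Start from $Q\equiv0$. After the $n$th use of the pair $(y,a)$, with observed factor $\gamma$ and successor $y'$, update
$$Q(y,a)\leftarrow\Big(1-\frac1n\Big)Q(y,a)+\frac1n\Big[\varepsilon+\gamma\min_{a'}Q(y',a')\Big].\tag{6}$$
This is ordinary Q-learning. Its usual analysis does not apply, since $T$ is not a contraction and some optimal costs may be infinite.

We use the following case of [19, Theorems 1 and 3]. Let $F$ be a contraction in a weighted maximum norm. Update each coordinate $q_i$ infinitely often, with step size $1/n$ at its $n$th update, towards a sample with conditional mean $F_i(q)$ and conditional variance $O(1+\|q\|^2)$. Then $q$ converges almost surely to the fixed point of $F$.

**Theorem 2.** *If every state–action pair is used infinitely often, then $Q(y,a)\to Q^*(y,a):=T_aJ^*(y)$ in $[0,\infty]$ almost surely. From some time on, every stationary policy that minimizes $Q$ has maximum return.*

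*Proof.* For the upper bound, let $D$ be the set of pairs with $Q^*<\infty$, and let $\pi^*$ be stationary and greedy for $J^*$. Every successor $y'$ of a pair in $D$ has $(y',\pi^*(y'))\in D$. Run a second recursion $q$ on $D$ with the same samples, replacing the minimum in (6) by $q(y',\pi^*(y'))$. By induction, $Q\le q$ on $D$.

The mean map of $q$ has the form $q\mapsto\varepsilon+Aq$ with a nonnegative matrix $A$, and
$$AQ^*=Q^*-\varepsilon\le\big(1-\varepsilon/\max\nolimits_DQ^*\big)Q^*.$$
So it is a contraction for the weights $Q^*$, with fixed point $Q^*$. Hence $\limsup Q\le Q^*$.

For the lower bound, let $\underline Q=\liminf Q$ and $w(y)=\min_a\underline Q(y,a)$. Each $Q(y,a)$ is the average of its past targets, and the empirical frequencies of the outcomes of $(y,a)$ converge to their probabilities. Thus $\underline Q(y,a)\ge T_aw(y)$, and so $w\ge Tw$. Lemma 1 gives $w\ge J^*$, whence $\underline Q\ge Q^*$.

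At states with $J^*<\infty$, the minimizers of $Q$ are therefore eventually greedy for $J^*$. At the other states every action is greedy. Lemma 1 gives the last claim. ∎

The memory saved does not reappear as a planning horizon exponential in $k$. Let $N=(k+d+1)|X|$, and let $p_{\min}$ be the least positive transition probability of $\mathcal P$.

**Theorem 3.** *Let $\varepsilon\le\Delta/(9\tau)$. For all but $O\big(N^2\varepsilon^{-2}\log\frac{k+1}{p_{\min}\varepsilon}\big)$ values of $n\ge1$, every stationary policy greedy for $J_n$ satisfies $\phi$ with probability $\Pr_{\max}(\phi)$.*

*Proof.* For each possible transition of $\mathcal P_\varepsilon$, the probability times the factor is at least $\omega=p_{\min}\varepsilon/(2k+2)$. Put $\Lambda=(2/\omega)^N$. Call $n$ *exceptional* if some state $y$ has
$$J_n(y)\le\Lambda\quad\text{and}\quad J_{n+1}(y)>(1+\varepsilon^2)J_n(y).$$
The sequence $J_n(y)$ is nondecreasing and at least $\varepsilon$. So there are at most $N(1+\log_{1+\varepsilon^2}(\Lambda/\varepsilon))$ exceptional values, which is the stated bound.

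Take any other $n$ and a policy greedy for $J_n$. If $J_n(y)\le\Lambda$, each successor $y'$ satisfies $\omega J_n(y')\le J_{n+1}(y)\le2J_n(y)$. We have $J_n(y_0)\le1$, and every reachable state is reachable in fewer than $N$ steps. By induction, $J_n\le\Lambda$ on all reachable states. Thus (4) holds with $w=J_n$, and Lemma 4 applies. ∎

## VI. CASE STUDIES

We now compare the construction with all label-based reward designs, on two families of tasks.

A *monitor* has a finite state set $Z$ and an initial state. Whenever the robot enters a state of $\mathcal M$, including the first, it observes the label $l$ and picks one of finitely many *options*. The monitor then draws its next state, a cost and a factor. Their finitely supported joint distribution depends only on the monitor's state, the label and the option. The robot observes the monitor's state and minimizes $J^\pi$.

A monitor is *discounted* if its factors lie in $[0,1)$, with costs of either sign. It is *positive* if its costs and factors are positive. Automaton-based designs such as that of [1] fit this model, with jumps as options.

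When $\mathcal P$ is as in Example 1, Definition 1 and (1) describe a positive monitor, with commitment as an option. Reading the first label counts as one waiting step, which multiplies the return by $1-\varepsilon$.

Below, an action is said to *emit* a label. This describes a PL-MDP whose states also record the last label emitted.

### A. Strong Fairness

Say that a monitor *fails* on a PL-MDP if some optimal policy has $\Pr^\pi(\psi_k)<\Pr_{\max}(\psi_k)$. By Theorem 1, our monitor with $k+2$ states does not fail on any given PL-MDP once $\varepsilon$ is small.

**Theorem 4.**

1. *There is a PL-MDP on which every positive or discounted monitor with fewer than $k$ states fails.*
2. *There is a PL-MDP on which every discounted monitor with fewer than $\binom{k}{\lfloor k/2\rfloor}$ states fails. The same holds for factors in $[0,1]$ with costs of one sign, and for the long-run average cost.*

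*Proof.* For 1), take one state and $k$ actions, where action $i$ emits $\{r_1,\dots,r_k,g_i\}$. The task holds exactly when all actions are used infinitely often. Some greedy policy chooses its action as a function of the monitor's state alone. It is optimal and uses fewer than $k$ actions.

For 2), we attach a monitor state to each set in an antichain, and show that these states are distinct. Let $\mathcal I$ be the family of subsets of $\{1,\dots,k\}$ of size $\lceil k/2\rceil$, and put $\eta=1/(2|\mathcal I|+1)$. Write $r_I=\{r_i:i\in I\}$ and $g_I=\{g_i:i\in I\}$.

**Step 1: the environment.** The initial state leads to a hub $h_I$, with $I$ uniform in $\mathcal I$. The first two labels are empty. Each $I$ has three states.

- The trap $t_I$ has one action, which emits $r_I$ and leads to $t_I$.
- At the hub $h_I$, the robot may emit any $r_K$, $K\in\mathcal I$, and stay. It may also emit $g_I$ and move to $b_I$.
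- At $b_I$ there are three kinds of action, where $K\in\mathcal I\setminus\{I\}$.
  - *Continue:* emit $r_I$, move to $h_I$ with probability $\eta$, and stay otherwise.
  - *Escape:* emit $r_K$ and move to $h_I$.
  - *Gamble:* choose an action of $h_K$. With probability $1/2$ the outcome is that of the chosen action, and otherwise it is that of the action of $t_I$.

Emitting $g_I$ at $h_I$ and continuing at $b_I$ satisfies $\psi_k$ almost surely.

Fix a discounted monitor with $m<|\mathcal I|$ states. For a label $l$ and $v\in\mathbb R^Z$, let $T_lv(z)$ be the minimum over options of $\mathbb E[c+\gamma v(z')]$ when $l$ is read in state $z$. Let $H_I,B_I,D_I\in\mathbb R^Z$ be the optimal costs-to-go at $h_I,b_I,t_I$, just before an action is chosen. Then
$$H_I\le T_{r_K}H_I\quad(K\in\mathcal I),\qquad D_I=T_{r_I}D_I.\tag{7}$$
Let $\pi$ be a deterministic stationary greedy policy that ignores the previously emitted label, and that escapes or gambles whenever such an action is greedy. It is optimal. Suppose that it satisfies $\psi_k$ almost surely.

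**Step 2: a recurrent class for each $I$.** The policy never gambles at a reachable state, since the trap violates $\psi_k$. So its chain has a reachable recurrent class inside $\{h_I,b_I\}\times Z$. This class emits no $r_K$ with $K\ne I$, since an index in $K\setminus I$ would never be granted. It must then emit $g_I$, since otherwise it emits only $r_I$. Hence it contains states $(b_I,z)$, and $\pi$ continues at all of them.

Consider the chain on these $z$ that reads $r_I$ and uses the options that $\pi$ picks when it stays at $b_I$. Let $Y_I$ be a recurrent class of this chain, with stationary distribution $\mu_I$. Let $S_Iv(z)=\mathbb E[c+\gamma v(z')]$ be its one-step operator. On $Y_I$ we have $S_Iv\ge T_{r_I}v$ for all $v$, with equality for $v=B_I$. Since neither escaping nor gambling is greedy there,
$$B_I<T_{r_K}H_I,\qquad B_I<\tfrac12(D_I+H_K)\qquad\text{on }Y_I,\text{ for }K\ne I.\tag{8}$$
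Since continuing is greedy, (7) gives
$$B_I=(1-\eta)S_IB_I+\eta T_{r_I}H_I\ge(1-\eta)S_IB_I+\eta H_I\qquad\text{on }Y_I.\tag{9}$$
Combining (9) with $H_I\le S_IH_I$ gives $B_I-H_I\ge(1-\eta)(S_IB_I-S_IH_I)$. The linear part of $S_I$ is substochastic, so iterating shows that $B_I\ge H_I$ on $Y_I$. Rearranging (9) also gives
$$S_IB_I-B_I\le\frac{B_I-H_I}{2|\mathcal I|}\qquad\text{on }Y_I.\tag{10}$$

**Step 3: a distinguished state.** Choose $z_I\in Y_I$ maximizing $\mu_I(z)(B_I-H_I)(z)$. Run the chain $(z_t)$ from $z_I$ until its first return, at time $\theta$. For real $u$, define
$$e_I(u)=\mathbb E\Big[\sum_{t<\theta}\Gamma_tc_t+\Gamma_\theta u\Big]-u .$$
The function $e_I$ is affine and strictly decreasing. By telescoping, every $v\in\mathbb R^Z$ satisfies
$$e_I(v(z_I))=\mathbb E\sum_{t<\theta}\Gamma_t\,(S_Iv-v)(z_t).\tag{11}$$
The expected number of visits to $z$ before time $\theta$ is $\mu_I(z)/\mu_I(z_I)$. Moreover $\Gamma_t\le1$, because the monitor is discounted. So (10), (11) and the choice of $z_I$ give
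$$e_I(B_I(z_I))\le\frac{m}{2|\mathcal I|}(B_I-H_I)(z_I)\le\tfrac12(B_I-H_I)(z_I).\tag{12}$$

**Step 4: the contradiction.** Since $m<|\mathcal I|$, there are $I\ne K$ with $z_I=z_K=z$. Apply (11) for $K$ with $v=H_I$. All terms are nonnegative by (7). Keeping the first and using (8),
$$e_K(H_I(z))\ge(S_KH_I-H_I)(z)>(B_I-H_I)(z).$$
Next, (7) and (11) give $e_I(D_I(z))\ge0$. Since $e_I$ is affine and strictly decreasing, the second inequality of (8) gives
$$e_I(B_I(z))>\tfrac12e_I(H_K(z)).$$
Together with (12), these two displays yield $e_I(H_K(z))<e_K(H_I(z))$. Exchanging $I$ and $K$ yields the reverse strict inequality, a contradiction. Hence $\pi$ violates $\psi_k$ with positive probability.

**Step 5: the other criteria.** For factors in $[0,1]$, multiply every factor by $\lambda<1$. For the average cost, use the constant factor $\lambda$. The environment does not depend on $\lambda$, and there are finitely many deterministic stationary policies. So a single violating policy is optimal along a sequence $\lambda\uparrow1$.

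With costs of one sign, it remains optimal at $\lambda=1$ by monotone convergence. For the average cost, a deterministic stationary optimal policy exists, and the average cost of a stationary policy is $\lim_{\lambda\uparrow1}(1-\lambda)J^\pi_\lambda$ [20, Chs. 8–9]. The violating policy is therefore optimal for the average cost as well. ∎

### B. Arbitrary Recurrence Conditions

For a nonempty family $\mathcal E\subseteq2^\Pi$, let $\phi_{\mathcal E}$ say that the set of propositions occurring infinitely often belongs to $\mathcal E$. Every satisfiable Boolean combination of the formulas $\Box\Diamond\alpha$, $\alpha\in\Pi$, has this form. Let $\chi(\mathcal E)$ be the least number of union-closed subfamilies of $\mathcal E$ that together contain all of its members.

Call a family of positive monitors, indexed by $\varepsilon$, *certifying* for $\phi$ if two conditions hold in every PL-MDP:

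- $1-J^\pi\le\Pr^\pi(\phi)$ for every $\varepsilon$ and every finite-memory policy.
- $1-J^*\to\Pr_{\max}(\phi)$ as $\varepsilon\to0$.

Let $m(\mathcal E)$ be the least $m$ such that $\phi_{\mathcal E}$ has a certifying family of monitors with at most $m$ states each.

**Theorem 5.** *For every nonempty $\mathcal E\subseteq2^\Pi$,*
$$\chi(\mathcal E)\le m(\mathcal E)\le(|\Pi|+2)\,\chi(\mathcal E)+1 .$$

*Proof.* **Upper bound:** Let $\mathcal E_1,\dots,\mathcal E_\chi$ be a least cover. On seeing each new label $l$, the robot names a set $A\subseteq\Pi$ as an option. Formally, an action of $\mathcal P$ includes a map from the next state and label to the named set. Clause $j$ has $|\Pi|+1$ pairs. The pair for $\alpha\in\Pi$ is requested when $\alpha\in A$ and granted when $\alpha\in l$. The last pair is requested when $A\notin\mathcal E_j$ or $l\not\subseteq A$, and is never granted.

On a path satisfying clause $j$, the recurring propositions form the union of the sets named infinitely often. This union lies in $\mathcal E_j$. Conversely, $\Pr_{\max}(\phi_{\mathcal E})$ is the maximum probability of reaching an end component whose labels have a union $A\in\mathcal E$ [17, Ch. 10]. Naming $A$ forever makes such a component accepting. So Assumption 1 holds, and Theorem 1 applies with $k=(|\Pi|+1)\chi$ and $d=\chi$.

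**Lower bound:** For $A\in\mathcal E$, consider the PL-MDP whose first label is empty and which then emits $A$ forever. Fix a member of a certifying family whose optimal cost is below $1$ on all these finitely many PL-MDPs. Let $\sigma_A$ be an optimal stationary choice of options for $A$. It is also a policy, of the same cost, in the PL-MDP where the robot may emit any label. We work in that PL-MDP.

For a monitor state $z$, let $\mathcal E_z$ consist of the sets $A$ for which $z$ is reachable and recurrent under $\sigma_A$. For such $A$, the cost of $\sigma_A$ from $z$ is finite. Hence an excursion from $z$ back to $z$ has finite expected cost, and its product of factors has mean below one.

Call $z$ *broken* if some nonempty subfamily of $\mathcal E_z$ has its union outside $\mathcal E$. From a broken state, choose $A$ uniformly from that subfamily at each return to $z$, and follow $\sigma_A$ for one excursion. This policy has finite memory and finite cost, and it violates $\phi_{\mathcal E}$ almost surely.

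Suppose that all reachable recurrent states of some $\sigma_A$ are broken. Follow $\sigma_A$ until its first visit to such a state after time $n$, and then switch to the violating policy. The added cost is at most a constant times $\mathbb E^{\sigma_A}\sum_{t\ge n}\Gamma_t$. This tends to zero, because $\sigma_A$ has finite cost and the step costs are bounded away from zero. For large $n$ we obtain a finite-memory policy with positive return and satisfaction probability zero, a contradiction.

Thus every $A\in\mathcal E$ lies in $\mathcal E_z$ for some unbroken $z$. The closures of these families under unions are contained in $\mathcal E$ and cover it. The monitor therefore has at least $\chi(\mathcal E)$ states. ∎

## VII. CONCLUSION

A factor slightly above one on pending obligations gives a return that certifies every finite-memory policy and has exactly optimal maximizers. For Streett tasks it uses $k+2$ memory states, where conventional label-based rewards need exponentially many.

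As with discounted schemes, the admissible parameter depends on the environment, and $\tau/\Delta$ can be exponential in the size of $\mathcal P$. The Q-learning guarantee is asymptotic, and the lower bounds concern monitors that read only labels and options. Extending Theorem 5 to all LTL formulas remains open.
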